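\documentclass{article}
\usepackage{fullpage,times,natbib,booktabs,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\Bias}{Bias}
\DeclareMathOperator{\Vari}{Vari}
\DeclareMathOperator{\BVG}{BVG}
\DeclareMathOperator{\Unce}{Unce}
\DeclareMathOperator{\CCE}{CCE}
\DeclareMathOperator{\CWCE}{CWCE}
\DeclareMathOperator{\softmax}{softmax}

\title{Shift the Origin, Split the Exponential:\\ Simpler Proofs of Bias-Variance Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In ensembles of deep classifiers, squared bias and variance tend to be close on correctly classified test points. Chen, Lukasik, Jitkrittum, You and Kumar explain this \emph{alignment} by a main theorem based on calibration, and by a second theorem based on neural collapse. We give short, self-contained proofs of both. All four claims of the calibration theorem follow by evaluating one affine function at three points, which also lowers the constant in the bound on the total gap from $2$ to the optimal value $1$. The neural collapse theorem follows from symmetry once one exponential variable is split into a random number of pieces, so no integral has to be evaluated. The same splitting extends the resulting alignment bounds from two classes to any number.
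\end{abstract}

\section{Introduction}

The squared error of a randomly trained classifier is the sum of its squared \emph{bias} and its \emph{variance}. These two terms are traditionally expected to move in opposite directions as the model grows \citep{geman1992}. \citet{chen2023} compared them across test points instead, and found that for large networks they are roughly equal on the points that are classified correctly. Their main theorem accounts for this through calibration: on average, the gap between the two terms equals the uncertainty of the individual models, up to the calibration error. Their second theorem computes both terms in a model of neural collapse.

This paper derives each theorem from one elementary observation. Table~\ref{tab:summary} compares the proofs.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.17\linewidth}p{0.29\linewidth}p{0.22\linewidth}p{0.19\linewidth}}
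\toprule
\textbf{Result} & \textbf{Original argument} & \textbf{This work} & \textbf{Statement}\\
\midrule
Calibration\newline (their Thm.~4.3) & Expand bias and variance separately, subtract, and condition in three stages & One affine function at $0$, $1/2$ and the mean prediction & Thm.~\ref{thm:cal};\newline optimal constant\\
Neural collapse\newline (their Thm.~5.2) & Integrate against an $F$-density; the value is given without derivation & Symmetry and the series for the logarithm & Thm.~\ref{thm:nc};\newline same formulas\\
Ratio bounds\newline (their Cor.~5.3) & Two explicit transcendental functions are asserted to be monotone & Cauchy--Schwarz and a telescoping sum & Cors.~\ref{cor:all}, \ref{cor:two};\newline any number of classes\\
\bottomrule
\end{tabular}
\caption{Comparison with \citet{chen2023}, whose results are numbered as in the arXiv version.}
\label{tab:summary}
\end{table}

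\paragraph{Shifting the origin.} Squared bias and variance are the second moments of the label and of the prediction about a common origin, the mean prediction. A difference of two second moments is an \emph{affine} function of the origin. Moving the origin to zero turns the bias-variance gap into the uncertainty, and calibration says that the slope along the way vanishes on average.

\paragraph{Splitting the exponential.} In the neural collapse model, the prediction is a normalized vector of $K$ independent exponential variables, one of which is scaled by a factor $a>1$. The scaled variable is distributed as a sum of $N$ unscaled ones, where $N$ is geometric with mean $a$. The true class then holds $N$ out of $N+K-1$ exchangeable pieces, so
\begin{equation}\label{eq:share}
\text{mean probability given to the true class}=\E\,\frac{N}{N+K-1}\,.
\end{equation}

Section~\ref{sec:background} fixes notation and reviews earlier work. Section~\ref{sec:cal} treats calibration and Section~\ref{sec:nc} treats neural collapse. The proofs, in Appendices~\ref{app:cal} and~\ref{app:nc}, rely on no result of \citet{chen2023}.

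We make three contributions. (1) We prove the calibration theorem from a single identity, with the best possible constant. (2) We derive the neural collapse formulas in full, without densities or integration. (3) We obtain the bias and variance of every entry, together with alignment bounds, in the multi-class case that \citet{chen2023} left open.

\section{Background and Related Work}\label{sec:background}

\subsection{Background on bias, variance and uncertainty}

Fix $K\ge2$ classes and a test pair $(X,Y)$ with $Y\in[K]$. A model $h_\theta$ maps an input $x$ to a probability vector $h_\theta(\cdot\mid x)$ on $[K]$. The parameter $\theta$ is random and independent of $(X,Y)$, and $\E_\theta$ averages over $\theta$ alone. We abbreviate
\[
h_i\triangleq\E_\theta h_\theta(i\mid X),\qquad y_i\triangleq\1\{Y=i\},\qquad P_i\triangleq\Pr(Y=i\mid X).
\]

\begin{definition}[Bias, variance and uncertainty]
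Entry $i$ has bias $\beta(i)$, standard deviation $\varsigma(i)$ and bias-variance gap $\BVG(i)$, where
\[
\beta(i)\triangleq|y_i-h_i|,\qquad
\varsigma(i)^2\triangleq\E_\theta\bigl(h_\theta(i\mid X)-h_i\bigr)^2,\qquad
\BVG(i)\triangleq\beta(i)^2-\varsigma(i)^2.
\]
The totals are $\Bias^2\triangleq\sum_i\beta(i)^2$, $\Vari\triangleq\sum_i\varsigma(i)^2$ and $\BVG\triangleq\Bias^2-\Vari$. The uncertainty is $\Unce\triangleq1-\E_\theta\|h_\theta(\cdot\mid X)\|_2^2\ge0$.
\end{definition}

\subsection{Related work}

\paragraph{Calibration and disagreement.} The closest work is \citet{chen2023}, to whom the definitions, the model and the two theorems are due. We know of no other proof of either theorem. Earlier, \citet{jiang2022} showed that test error equals disagreement in expectation for calibrated ensembles of hard classifiers, and \citet{kirsch2022} simplified that proof. Those results concern averages over the whole data distribution, whereas Theorem~\ref{thm:cal} is entrywise and conditional.

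\paragraph{Decompositions of the squared error.} Changing the origin of a second moment is a classical device. For a single model, our evaluation at $1/2$ reduces to the identity $(y-p)^2=p(1-p)+(1-2p)(y-p)$ for $y\in\{0,1\}$, which underlies the calibration test of \citet{spiegelhalter1986}.

\paragraph{Neural collapse and mixtures.} Neural collapse was discovered by \citet{papyan2020}. The prediction in Section~\ref{sec:nc} has a scaled Dirichlet law (see \citealp{chow2022} for a survey), and its true-class entry has the generalized beta law of \citet{libby1982}. Representing a scaled gamma variable as an unscaled one of random shape is the method of mixtures of \citet{robbins1949}, who applied it to ratios of quadratic forms. \citet{lederman2026} discuss the related link between the Libby--Novick law and negative binomial mixing. The splitting is thus a known tool, and our contribution is its use for this problem.

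\section{Calibration Gives Alignment by a Shift of Origin}\label{sec:cal}

We first recall the general notion of calibration of \citet{chen2023}, and then state their main theorem in sharpened form.

\subsection{Calibration relative to a family of $\sigma$-algebras}

Let $\Sigma_1,\dots,\Sigma_K$ be sub-$\sigma$-algebras of $\sigma(X)$, and let $\Sigma\triangleq\bigcap_i\Sigma_i$. Relations between conditional expectations are understood almost surely.

\begin{definition}[Calibration errors]
Put $\Delta_i\triangleq h_i-P_i$ and $\delta_i\triangleq\E[\Delta_i\mid\Sigma_i]=\E[h_i-y_i\mid\Sigma_i]$. The calibration error of class $i$ is $\CCE(i)\triangleq\E|\delta_i|$, and the class-wise calibration error is $\CWCE\triangleq\sum_i\CCE(i)$. Calibration is \emph{perfect} if every $\delta_i$ vanishes.
\end{definition}

The main examples are sample-wise calibration, $\Sigma_i=\sigma(X)$, and pre-image calibration, $\Sigma_i=\sigma(h_i)$. In both, $h_i$ is $\Sigma_i$-measurable.

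\subsection{Calibration controls the bias-variance gap}

\begin{theorem}\label{thm:cal}
Suppose that $h_i$ is $\Sigma_i$-measurable for every $i\in[K]$. Then each entry satisfies
\begin{gather}
\E[\BVG(i)\mid X]=2h_i\Delta_i+P_i-\E_\theta h_\theta(i\mid X)^2,\label{eq:a}\\
\E\Bigl|\E\bigl[\BVG(i)-P_i+\E_\theta h_\theta(i\mid X)^2\bigm|\Sigma_i\bigr]\Bigr|\le2\CCE(i),\label{eq:b}
\end{gather}
and the totals satisfy
\begin{gather}
\E[\BVG\mid\Sigma]=\E[\Unce\mid\Sigma]+2\sum_i\E[h_i\delta_i\mid\Sigma],\label{eq:c}\\
\bigl|\E[\BVG-\Unce\mid\Sigma]\bigr|\le\sum_i\E\bigl[|\delta_i|\bigm|\Sigma\bigr],
\quad\text{hence}\quad
\E\bigl|\E[\BVG-\Unce\mid\Sigma]\bigr|\le\CWCE.\label{eq:d}
\end{gather}
\end{theorem}

Claims \eqref{eq:a}--\eqref{eq:c} are exactly those of \citet[Theorem~4.3]{chen2023}; the tower property absorbs their inner expectation over $Y\mid X$. In place of \eqref{eq:d} they prove $\E|\E[\BVG-\Unce\mid\Sigma]|\le2\CWCE$. The outer expectation appears in their proof but is missing from their printed statement. Appendix~\ref{app:sharp} shows that it cannot be dropped, and that our constants are optimal. The first inequality in \eqref{eq:d} is a valid almost sure form.

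\begin{corollary}[{\citealp[Corollary~4.4]{chen2023}}]\label{cor:perfect}
If, in addition, calibration is perfect, then
\[
\E[\BVG(i)\mid\Sigma_i]=\E\bigl[\E_\theta[h_\theta(i\mid X)(1-h_\theta(i\mid X))]\bigm|\Sigma_i\bigr],
\qquad
\E[\BVG\mid\Sigma]=\E[\Unce\mid\Sigma]\ge0.
\]
\end{corollary}

For a calibrated ensemble, squared bias therefore dominates variance in conditional mean. The two nearly agree when the models are confident, and they agree exactly when the predictions are one-hot.

\section{Neural Collapse Gives Approximate Alignment by Symmetry}\label{sec:nc}

\paragraph{The model.} Put $n\triangleq K-1$, and let $W\triangleq\sqrt{K/n}\,(I_K-\frac1K\1_K\1_K^\top)$ be the simplex equiangular tight frame. \citet[Assumption~5.1]{chen2023} model the feature of a test point as its class direction $We_Y$, scaled and perturbed by noise. Here $e_Y$ is the one-hot vector of $Y$, and $(X,Y)$ is held fixed.

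\begin{assumption}\label{ass:nc}
For some $s>0$, we have $h_\theta(\cdot\mid X)=\softmax\bigl(W(sWe_Y+v)\bigr)$. The entries of $u\triangleq\sqrt{K/n}\,v$ are i.i.d., and $-\gamma u_i$ is Gumbel with location $\mu$ and scale $\gamma>0$, that is, $\Pr(-\gamma u_i\le x)=\exp(-e^{-(x-\mu)/\gamma})$.
\end{assumption}

\paragraph{Bias and variance of the true class.} We write $a\triangleq e^{sK/n}$ and $c\triangleq a/n$.

\begin{theorem}[{\citealp[Theorem~5.2]{chen2023}}]\label{thm:nc}
Under Assumption~\ref{ass:nc}, $\beta(Y)=|c\phi_n(c)-1|$ and $\varsigma(Y)=c\sqrt{-\phi_n'(c)-\phi_n(c)^2}$, where
\[
\phi_n(c)\triangleq\frac{c^{n-1}\bigl(cn-n\log(cn)-1\bigr)}{(c-\frac1n)^{n}(cn-1)}
+\frac{1}{n(c-\frac1n)^{n+1}}\sum_{j=1}^{n-1}\frac{(n-j)(c-\frac1n)^jc^{n-1-j}}{j}.
\]
\end{theorem}

The proof shows that $c\phi_n(c)$ is the expectation \eqref{eq:share} written out. Working with that expectation, rather than with the closed form, gives alignment bounds for every $K$.

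\begin{corollary}\label{cor:all}
Under Assumption~\ref{ass:nc}, let $\beta=\beta(Y)$, $\varsigma=\varsigma(Y)$ and $H_n=\sum_{j=1}^n1/j$. The ratio $\beta/\varsigma$ is strictly decreasing in $s$, and
\begin{equation}\label{eq:ratios}
\frac{\max\{1,\log a-H_n\}}{\sqrt c}\le\frac{\beta}{\varsigma}<\sqrt{K^2-1},
\qquad
\frac{\log(K/n)}{\log(K/n)+\log\sqrt{K^2-1}}<\frac{\log\beta}{\log\varsigma}<2.
\end{equation}
Every other entry $i\ne Y$ has $\beta(i)=\beta/n$ and $\varsigma(i)^2=2(\beta^2+\varsigma^2)/(nK)-\beta^2/n^2$.
\end{corollary}

\begin{corollary}[{\citealp[Corollary~5.3]{chen2023}}]\label{cor:two}
Let $K=2$, so that $c=e^{2s}$. Both entries satisfy
\[
\beta(i)=\frac{c\log c-c+1}{(c-1)^2},\qquad
\varsigma(i)=\frac{\sqrt{c\,((c-1)^2-c\log^2c)}}{(c-1)^2}.
\]
The ratio $\Bias^2/\Vari=\beta(i)^2/\varsigma(i)^2$ decreases in $s$ and lies in $[(2s-1)^2e^{-2s},3)$. Moreover,
\[
0.557<\frac{\log4}{\log12}<\frac{\log\beta(i)^2}{\log\varsigma(i)^2}<2.
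\]
\end{corollary}

The last ratio is the one treated in the proof of \citet{chen2023}; their statement omits the square on the bias.

\section{Conclusion}

Both explanations of bias-variance alignment have an elementary source. Calibration makes a difference of second moments independent, on average, of the origin about which it is taken. In the neural collapse model, the true class receives a random number of exchangeable shares. These descriptions shorten the proofs, give the optimal calibration constant, and remove the restriction to two classes.

\appendix
\part*{Appendix}

\section{Limitations}

\begin{itemize}
\item The original proof of the calibration theorem is already short and elementary, and it passes through the case $t=0$ of \eqref{eq:key} below. Our saving there is to reach that identity in one step, without separate formulas for bias and variance, and for all $t$ at once. The saving is larger for neural collapse.
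\item We keep the hypotheses of \citet{chen2023}, and do not address whether trained networks satisfy them.
\end{itemize}

\section{Proofs for Calibration}\label{app:cal}

\subsection{Proof of Theorem~\ref{thm:cal}}

\begin{proof}
Measure the gap about an arbitrary origin $t\in\mathbb R$:
\[
G_i(t)\triangleq(y_i-t)^2-\E_\theta\bigl(h_\theta(i\mid X)-t\bigr)^2 .
\]
The $t^2$ terms cancel, so $G_i$ is affine with slope $2(h_i-y_i)$. Since $G_i(h_i)=\BVG(i)$ and $h_i$ is $\Sigma_i$-measurable,
\begin{equation}\label{eq:key}
\E[\BVG(i)-G_i(t)\mid\Sigma_i]=2(h_i-t)\,\delta_i .
\end{equation}
Take $t=0$, where $\E[G_i(0)\mid X]=P_i-\E_\theta h_\theta(i\mid X)^2$. Then \eqref{eq:key} gives \eqref{eq:b} because $0\le h_i\le1$, and its special case $\Sigma_i=\sigma(X)$ is \eqref{eq:a}.

The slopes sum to zero, so $\sum_iG_i(t)=\sum_iG_i(0)=\Unce$ for every $t$. Summing \eqref{eq:key} and conditioning on $\Sigma$ therefore yields
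\[
\E[\BVG-\Unce\mid\Sigma]=\sum_i\E[2(h_i-t)\,\delta_i\mid\Sigma].
\]
At $t=0$ this is \eqref{eq:c}. At $t=\frac12$ it gives \eqref{eq:d}, because $|2h_i-1|\le1$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:perfect}}

\begin{proof}
Put $\delta_i=0$ in \eqref{eq:key} and \eqref{eq:c}. Since $(y_i-\frac12)^2=\frac14$, we have $G_i(\frac12)=\E_\theta[h_\theta(i\mid X)(1-h_\theta(i\mid X))]$.
\end{proof}

\subsection{The constants are optimal and the outer expectation is needed}\label{app:sharp}

Let $K=2$, $X=Y$, $\Pr(Y=2)=\varepsilon\in(0,\frac12)$ and $\Sigma_i=\sigma(X)$, and let every model output $e_1$. Then $\Unce=0$, $\BVG=2\cdot\1\{Y=2\}$ and $\delta_1=-\delta_2=\1\{Y=2\}$, so $\CWCE=2\varepsilon$. Equality holds in \eqref{eq:b} for $i=1$ and in both parts of \eqref{eq:d}. On the event $\{Y=2\}$ we have $|\E[\BVG-\Unce\mid\Sigma]|=2>4\varepsilon=2\CWCE$.

\section{Proofs for Neural Collapse}\label{app:nc}

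\subsection{Proof of Theorem~\ref{thm:nc}}

The passage to exponential variables and the final differentiation follow \citet{chen2023}. The computation of the mean replaces their $F$-distribution and its integral.

\begin{proof}
Up to a multiple of $\1_K$, which softmax ignores, the logit vector is $(\log a)e_Y+u$. The variables $\xi_i\triangleq e^{u_i+\mu/\gamma}$ are independent unit exponentials, since $\Pr(\xi_i\ge x)=\Pr(-\gamma u_i\le\mu-\gamma\log x)=e^{-x}$. Thus
\[
w\triangleq h_\theta(Y\mid X)=\frac{a\xi_Y}{a\xi_Y+S},\qquad S\triangleq\sum_{i\ne Y}\xi_i .
\]

\emph{Mean.} Put $z\triangleq1-1/a$, and let $N$ be an independent variable with $\Pr(N=k)=z^{k-1}/a$ for $k\ge1$. A sum of $N$ fresh unit exponentials has the law of $a\xi_Y$, since its Laplace transform is $\sum_{k\ge1}a^{-1}z^{k-1}(1+\lambda)^{-k}=(1+a\lambda)^{-1}$. Replace $a\xi_Y$ by this sum. Given $N$, the variable $w$ is then the share of $N$ terms in a sum of $N+n$ i.i.d.\ terms, and by symmetry each term has expected share $1/(N+n)$. Hence
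\[
\E w=\E\frac{N}{N+n}
=\frac1{az^{n+1}}\sum_{j>n}\Bigl(1-\frac nj\Bigr)z^j
=\frac1{az^{n+1}}\Bigl(a-1-n\log a+\sum_{j=1}^{n-1}\frac{n-j}{j}z^j\Bigr),
\]
where we used $\sum_{j\ge1}z^j=a-1$ and $\sum_{j\ge1}z^j/j=\log a$. Substituting $cn=a$, $cn-1=az$ and $c-\frac1n=cz$ in the definition of $\phi_n$ identifies the right side, term by term, with $c\phi_n(c)$. This gives $\beta(Y)=|c\phi_n(c)-1|$.

\emph{Variance.} The variable $w/c=n\xi_Y/(cn\xi_Y+S)$ has derivative $-(w/c)^2$ in $c$, which is bounded on $c>1/n$. Differentiating $\phi_n(c)=\E[w/c]$ gives $\E w^2=-c^2\phi_n'(c)$. So $\varsigma(Y)^2=-c^2\phi_n'(c)-c^2\phi_n(c)^2$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:all}}

\begin{proof}
Let $r\triangleq1-w=S/(a\xi_Y+S)\in(0,1)$ and $m_k\triangleq\E r^k$, so that $\beta=m_1$ and $\beta^2+\varsigma^2=m_2$. We use the standard fact that the share of $j$ terms in a sum of $\ell>j$ i.i.d.\ exponentials is $\mathrm{Beta}(j,\ell-j)$, with mean $j/\ell$ and second moment $j(j+1)/(\ell(\ell+1))$. After the splitting, $r$ is the share of $n$ terms out of $N+n$, so
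\begin{equation}\label{eq:moments}
m_1=\E\frac{n}{N+n},\qquad m_2=\E\frac{n(n+1)}{(N+n)(N+n+1)}.
\end{equation}
An entry $i\ne Y$ is the share of a single term. Its first two moments are therefore $m_1/n$ and $2m_2/(nK)$, which proves the last claim.

\emph{Monotonicity and the upper bound.} Let primes denote derivatives in $\log a=sK/n$. From $r'=r^2-r$, which is bounded, we get $m_k'=k(m_{k+1}-m_k)<0$. Consequently
\[
\Bigl(\log\frac{m_2}{m_1^2}\Bigr)'=\frac{2(m_1m_3-m_2^2)}{m_1m_2}>0
\]
by Cauchy--Schwarz, as $r$ is positive and not constant. Since $m_2/m_1^2=1+\varsigma^2/\beta^2$, both $\beta$ and $\beta/\varsigma$ decrease strictly on $s\ge0$. At $s=0$ we have $N=1$, and \eqref{eq:moments} gives $m_1=n/K$ and $m_2=n/(K+1)$. Hence, for $s>0$,
\begin{equation}\label{eq:start}
\beta<n/K,\qquad \beta/\varsigma<\sqrt{K^2-1}.
\end{equation}

\emph{Lower bounds.} As $\Pr(N=k)\le1/a$, a telescoping sum in \eqref{eq:moments} gives $\varsigma^2\le m_2\le n/a=1/c$. Also,
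\[
c\beta=\sum_{j>n}\frac{z^{j-n-1}}{j}\ge\sum_{j>n}\frac{z^j}{j}\ge\log a-H_n .
\]
Thus $\beta/\varsigma\ge\beta\sqrt c\ge(\log a-H_n)/\sqrt c$. Next, Jensen's inequality and $\E N=a$ give $\beta\ge1/(1+c)$, while $m_2\le m_1$ gives $\varsigma^2\le\beta(1-\beta)$. So $\beta^2/\varsigma^2\ge\beta/(1-\beta)\ge1/c$.

\emph{Logarithmic scale.} Both $\log(1/\beta)$ and $\log(1/\varsigma)$ are positive. From $\varsigma^2<\beta$ and \eqref{eq:start},
\[
\frac12<\frac{\log(1/\varsigma)}{\log(1/\beta)}
=1+\frac{\log(\beta/\varsigma)}{\log(1/\beta)}
<1+\frac{\log\sqrt{K^2-1}}{\log(K/n)} .
\]
Taking reciprocals completes \eqref{eq:ratios}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:two}}

\begin{proof}
The two entries sum to one, so they have the same bias and the same variance. The formulas follow from Theorem~\ref{thm:nc}, because
\[
\phi_1(c)=\frac1{c-1}-\frac{\log c}{(c-1)^2},\qquad
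-\phi_1'(c)-\phi_1(c)^2=\frac1{c(c-1)^2}-\frac{\log^2c}{(c-1)^4}.
\]
The remaining claims are Corollary~\ref{cor:all} with $n=1$, together with $\max\{1,2s-1\}\ge|2s-1|$ for $s>0$.
\end{proof}

\end{document}
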